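# Admissible Minimax Estimation of a Normal Mean Vector When the Covariance Rank Far Exceeds the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean of a possibly singular multivariate normal distribution. The covariance matrix has known rank $r$ and is otherwise unknown, the sample covariance matrix has $n$ degrees of freedom, and the quadratic loss is weighted by the Moore-Penrose inverse of the covariance matrix. For $\min(n,r)\ge3$ and $r\ne n$, we construct an explicit shrinkage estimator and prove that it is admissible among all estimators. When $r\ge30n$, it also dominates the maximum likelihood estimator, so it is both admissible and minimax in this high-dimensional range. The same holds when $n\ge30r$. If the covariance matrix is nonsingular and $r\ge30n$, a variant of the estimator is admissible, minimax and generalized Bayes. For $r>n$, admissibility is obtained by letting the covariance matrix degenerate to rank $n$, which produces a penalized estimation problem in dimension $n$.

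*AMS 2010 subject classifications:* Primary 62C15, 62C20; secondary 62C10, 62H12.

*Key words and phrases:* Admissibility, Blyth's method, generalized Bayes estimator, high dimension, minimaxity, Moore-Penrose inverse, pseudo-Wishart distribution, shrinkage estimator.

## 1 Introduction

A shrinkage estimator which improves on the sample mean may itself be open to improvement. The decision-theoretic goal is an improvement which is admissible.

For a known covariance matrix, this goal was reached by Strawderman (1971) and Brown (1971). For a covariance matrix known up to scale, see Strawderman (1973) and Maruyama and Strawderman (2021, 2023), the last of which covers all dimensions from three on. Much less is known when the whole matrix is unknown. Lin and Tsai (1973) gave generalized Bayes minimax estimators for a nonsingular sample covariance matrix. Chételat and Wells (2012) found minimax estimators of Baranchik type when the dimension exceeds the degrees of freedom; see also Foroushani and Nkurunziza (2023). Tsukuma and Kubokawa (2014) extended both results to singular normal distributions. They noted that even a generalized Bayes minimax estimator is difficult to obtain once the covariance rank exceeds the degrees of freedom. These works on a fully unknown covariance matrix do not establish admissibility.

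We use the model of Tsukuma and Kubokawa (2014). Let

$$X\sim\mathcal N_p(\theta,\Sigma),\qquad Y\ (n\times p)\text{ with rows distributed as }\mathcal N_p(0,\Sigma), \tag{1.1}$$

where $X$ and the rows of $Y$ are mutually independent, and put $S=Y^tY$. The vector $\theta\in\mathbb R^p$ is unknown, and $\Sigma$ is an unknown positive semi-definite matrix of known rank $r\le p$. The risk $R(\delta,\theta|\Sigma)$ of an estimator $\delta=\delta(X,Y)$ is the expectation of

$$L(\delta,\theta|\Sigma)=(\delta-\theta)^t\Sigma^+(\delta-\theta), \tag{1.2}$$

where $\Sigma^+$ is the Moore-Penrose inverse. The maximum likelihood estimator $X$ has constant risk $r$. It is minimax, since $r$ is the minimax risk even when $\Sigma$ is known.

This paper gives an explicit admissible minimax estimator for every $n\ge3$ and $p\ge r\ge30n$. The range includes the model of Chételat and Wells, in which $r=p$, whenever $p\ge30n$. Abstract complete class arguments do not exhibit such an estimator, and we know of no earlier example with $r>n\ge3$. Our admissibility proof covers all $r\ne n$ with $\min(n,r)\ge3$. The factor 30 enters only in the proof of minimaxity.

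Two ideas are involved. First, as $\Sigma$ approaches rank $n$, the problem with $r>n$ turns into an $n$-dimensional problem with a penalty proportional to $r-n$. The method of Blyth (1951) can be applied there. Thus singular normal models are a tool even when $\Sigma$ is assumed nonsingular. Second, we build the shrinkage part of the prior precision from $\min(n,r)-2$ matrices of rank one with graded power densities. The grading supplies the integrability that Blyth's method needs near singular sample covariance matrices. It also preserves enough superharmonicity, in the spirit of Stein (1981), to give minimaxity.

Section 2 defines the estimator, states the main theorem and reduces the model to a nonsingular one. Section 3 proves minimaxity and Section 4 proves admissibility. Section 5 gives the generalized Bayes variant and some remarks.

## 2 Estimation in the Singular Normal Model

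### 2.1 The estimator and the main theorem

Throughout the paper, let

$$d=\min(n,r),\qquad N=\max(n,r),\qquad q=N-d,\qquad \kappa=2d+2,$$

and assume that $d\ge3$ and $q\ge1$. For $j=1,\dots,d-2$, put $\alpha_j=(j-1)/2$ and $d_j=d-\alpha_j$. Sums and products over $j$ run over this range. Inequalities between symmetric matrices refer to the positive semi-definite order.

For a $d\times d$ positive definite matrix $T$, define $G_1(T)=T^{-1}$ and

$$G_j(T)=\frac{\int_0^\infty(T+sI)^{-1}\,s^{\alpha_j/2-1}|T+sI|^{-1/2}\,ds}{\int_0^\infty s^{\alpha_j/2-1}|T+sI|^{-1/2}\,ds},\qquad j\ge2.$$

For $u\in\mathbb R^d$ and $W>0$, put $T=W+uu^t$ and

$$G=\sum_jG_j(T),\qquad M=qW^{-1}+\kappa(I+W)^{-1}+G,\qquad\gamma(u,W)=-M^{-1}Gu. \tag{2.1}$$

The matrix $S$ has rank $d$ with probability one. Let the columns of the $p\times d$ matrix $H$ be an orthonormal basis of its range, so that $HH^t=SS^+$. Our estimator is

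$$\delta^*=X+H\gamma(U,W),\qquad U=H^tX,\quad W=H^tSH. \tag{2.2}$$

It does not depend on the choice of $H$, because $\gamma(Ou,OWO^t)=O\gamma(u,W)$ for orthogonal $O$. Its computation requires only matrix operations and one-dimensional integrals.

**Theorem 2.1** *Assume that $\min(n,r)\ge3$ and $r\ne n$. Relative to the loss (1.2), the following hold.*

(1) *$\delta^*$ is admissible among all estimators.*

(2) *If $r\ge30n$ or $n\ge30r$, then $R(\delta^*,\theta|\Sigma)<r$ for all $(\theta,\Sigma)$. Hence $\delta^*$ is admissible and minimax.*

Part (2) is proved in Section 3 and part (1) in Section 4. Both proofs use the following representation of $G_j$. Let

$$h_j(T)=\int_{\mathbb R^d}\|v\|^{-\alpha_j}\exp(-v^tTv/2)\,dv,$$

and let $E_j$ denote expectation under the probability density proportional to the integrand. For $\alpha>0$, the function $\|v\|^{-\alpha}$ is proportional to $\int_0^\infty s^{\alpha/2-1}e^{-s\|v\|^2/2}ds$. We may therefore write

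$$v\,|\,s\sim\mathcal N_d(0,Q),\qquad Q=(T+sI)^{-1},$$

where $s=0$ for $j=1$, and $s$ has density proportional to $s^{\alpha_j/2-1}|T+sI|^{-1/2}$ for $j\ge2$. In particular, $G_j=E_j[Q]=E_j[vv^t]$.

**Lemma 2.1** *Let $\phi=1-u^tQu$ and $F=u^tW^{-1}u$. Then*

(1) $0<Q\le W^{-1}$ *and* $1/(1+F)\le\phi\le1$;

(2) $u^tQWQu\le\phi(1-\phi)$;

(3) $E_j[\phi\operatorname{tr}WQ]\ge(d_j-3)E_j[\phi]+2E_j[u^tQWQu]$;

(4) $\gamma^tW^{-1}\gamma\le(d/q)^2$.

**Proof.** Part (1) follows from $T+sI\ge W$ and $\phi=\{1+u^t(W+sI)^{-1}u\}^{-1}$.

Let $\phi'=d\phi/ds=u^tQ^2u\ge0$. Since $QTQ=Q-sQ^2$ and $W=T-uu^t$, we have

$$u^tQWQu=\phi(1-\phi)-s\phi', \tag{2.3}$$

which gives (2).

For $j\ge2$, the function $s^{\alpha_j/2}|T+sI|^{-1/2}\phi$ vanishes at $s=0$ and at $s=\infty$. Integrating its derivative gives

$$E_j[\phi(\alpha_j-s\operatorname{tr}Q)+2s\phi']=0.$$

This identity is trivial for $j=1$. Substituting (2.3) and $s\operatorname{tr}Q=d-\operatorname{tr}WQ-(1-\phi)$, we obtain

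$$E_j[\phi\operatorname{tr}WQ]=d_jE_j[\phi]-3E_j[\phi(1-\phi)]+2E_j[u^tQWQu],$$

which implies (3).

Finally, $W^{1/2}MW^{1/2}\ge qI$, and $\|W^{1/2}G_ju\|\le1$ by (2). These two facts give (4). □

### 2.2 A conditional nonsingular model

**Lemma 2.2** *It is enough to prove Theorem 2.1 for $p=r$.*

**Proof.** Fix a $p\times r$ matrix $O$ with $O^tO=I_r$ and a vector $x_0$ with $O^tx_0=0$. Consider the submodel $\theta=x_0+O\theta_0$, $\Sigma=O\Sigma_0O^t$, where $\theta_0\in\mathbb R^r$ and $\Sigma_0>0$. Every parameter belongs to such a submodel.

In this submodel, $X=x_0+OX_0$ and $Y=Y_0O^t$, where $(X_0,Y_0)$ follows (1.1) in dimension $r$. The loss is $(O^t\delta-\theta_0)^t\Sigma_0^{-1}(O^t\delta-\theta_0)$, and $O^t\delta^*(X,Y)=\delta^*(X_0,Y_0)$. Risk bounds for $p=r$ therefore carry over. Moreover, suppose that $\delta^*$ is admissible for $p=r$. Then an estimator whose risk nowhere exceeds that of $\delta^*$ has the same risk as $\delta^*$ on every submodel. □

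From now on we take $p=r$. If $r<n$, we may choose $H=I$, and then $U\sim\mathcal N_d(\theta,\Sigma)$ and $W\sim\mathcal W_d(N,\Sigma)$ independently.

Suppose that $r>n$, so that $d=n$ and $N=r$. Partition $X=(X_1^t,X_2^t)^t$ and $Y=(Y_1,Y_2)$ into the first $n$ and the last $q$ coordinates. For $a=(A,b)\in\mathbb R^{n\times q}\times\mathbb R^q$, let

$$\mathcal F_a=\{(x_1^t,x_2^t)^t:\ x_2=b+A^tx_1\},\qquad J_a=(I+AA^t)^{-1/2},\qquad c_a=-J_a^2Ab.$$

The affine subspace $X+\operatorname{range}(S)$ equals $\mathcal F_{\hat a}$, where

$$\hat a=(\hat A,\hat b),\qquad\hat A=Y_1^{-1}Y_2,\qquad\hat b=X_2-\hat A^tX_1.$$

Choose $H=(I,\hat A)^tJ_{\hat a}$ and put $C=YH$. Then

$$X_1=c_{\hat a}+J_{\hat a}U,\qquad Y_1=CJ_{\hat a},\qquad W=C^tC. \tag{2.4}$$

Outside a null set, $(X,Y)$ corresponds one-to-one to $(X_1,Y_1,\hat a)$ and to $(U,C,\hat a)$.

The next lemma is a conditional form of the pseudo-Wishart density, for which see Díaz-García *et al.* (1997) and Srivastava (2003). It accounts for the symmetry between $n$ and $r$ in Proposition 5.2 of Tsukuma and Kubokawa (2014).

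**Lemma 2.3** *Let $p=r>n$. There are $\xi$, $\Omega>0$ and $L_0$, depending only on $(\hat a,\theta,\Sigma)$, such that for every $g\in\mathbb R^d$*

$$L(X+Hg,\theta|\Sigma)=(U+g-\xi)^t\Omega^{-1}(U+g-\xi)+L_0.$$

*Given $\hat a$, the statistics $U\sim\mathcal N_d(\xi,\Omega)$ and $W\sim\mathcal W_d(N,\Omega)$ are independent.*

**Proof.** The point $x_0=(I-HH^t)X$ depends only on $\hat a$, and $X=x_0+HU$. The function $u\mapsto L(x_0+Hu,\theta|\Sigma)$ is quadratic with matrix $\Omega^{-1}=H^t\Sigma^{-1}H$. Completing the square defines $\xi$ and $L_0$.

Since $Y=CH^t$, we have $\operatorname{tr}\Sigma^{-1}S=\operatorname{tr}\Omega^{-1}W$. The Jacobian of $(X_1,Y_1,\hat a)\mapsto(X,Y)$ is $|\det Y_1|^q$. By (2.4), the conditional density of $(U,C)$ is proportional to

$$|W|^{q/2}\exp\{-(U-\xi)^t\Omega^{-1}(U-\xi)/2-\operatorname{tr}\Omega^{-1}W/2\}.$$

The image of the Lebesgue measure $dC$ under $C\mapsto C^tC$ is proportional to $|W|^{-1/2}dW$. Since $q-1=N-d-1$, the lemma follows. □

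## 3 Minimaxity

Put $\tau=d/q$ and

$$c(\tau)=\frac2{1+3\tau}-1.387\,(1+8.75\tau).$$

The condition $N\ge30d$ means $\tau\le1/29$. The function $c$ is decreasing, and $c(1/29)>1.8125-1.8055>0$.

**Theorem 3.1** *Assume that $d\ge3$ and $N\ge30d$. Then $R(\delta^*,\theta|\Sigma)-r=E[\widehat\Delta(U,W)]$ for a function $\widehat\Delta$ which is negative for $u\ne0$ and satisfies*

$$\widehat\Delta(u,W)\le-\frac25\,c(\tau)\,\frac{(d-2)(d-3)}{q(1+u^tW^{-1}u)}.$$

Theorem 3.1 contains part (2) of Theorem 2.1. We first compute $\widehat\Delta$. Put $w=u+\gamma$ and $P=(I+W)^{-1}$, and define

$$\begin{aligned}
V_1&=\sum_j\big\{E_j[(w^tQw)Q+2Qww^tQ]-G_jww^tG_j\big\},\\
V_2&=q\{(\gamma^tW^{-1}\gamma)W^{-1}+W^{-1}\gamma\gamma^tW^{-1}\}+\kappa\{(\gamma^tP\gamma)P+P\gamma\gamma^tP\}.
\end{aligned}$$

By the formula for normal fourth moments, $V_1=\sum_j\operatorname{Var}_j(vv^tw)$.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, an unbiased estimator of $R(\delta^*,\theta|\Sigma)-r$ is*

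$$\widehat\Delta=(q-1)\gamma^tW^{-1}\gamma+2\operatorname{tr}M^{-1}(V_1+V_2-G). \tag{3.1}$$

**Proof.** By Section 2.2, it suffices to evaluate $E[\gamma^t\Omega^{-1}\gamma+2\gamma^t\Omega^{-1}(U-\xi)]$ for independent $U\sim\mathcal N_d(\xi,\Omega)$ and $W\sim\mathcal W_d(N,\Omega)$. Let $D_{ik}=\frac12(1+\delta_{ik})\partial/\partial W_{ik}$, where $\delta_{ik}$ is the Kronecker delta. The integration by parts formulas of Stein (1981) and Haff (1979) read

$$E[\gamma^t\Omega^{-1}(U-\xi)]=E\Big[\sum_i\frac{\partial\gamma_i}{\partial u_i}\Big],\qquad
E[\gamma^t\Omega^{-1}\gamma]=E\Big[(q-1)\gamma^tW^{-1}\gamma+2\sum_{i,k}D_{ik}(\gamma_i\gamma_k)\Big].$$

We justify their use at the end of the proof. Let $e_i$ be the $i$-th unit vector, and let $\partial_i$ be the derivative with respect to $(u,W)$ in the direction $(e_i,\ e_i\gamma^t+\gamma e_i^t)$. The two formulas give the unbiased estimator

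$$(q-1)\gamma^tW^{-1}\gamma+2\sum_i\partial_i\gamma_i. \tag{3.2}$$

By (2.1), $Gw+M_0\gamma=0$, where $M_0=qW^{-1}+\kappa P$. Differentiating in any direction $(\dot u,\dot W)$ gives

$$M\dot\gamma=-G\dot u-\dot Gw-\dot M_0\gamma, \tag{3.3}$$

where, with $\dot T=\dot W+\dot uu^t+u\dot u^t$,

$$\dot Gw=-\frac12\sum_j\operatorname{Cov}_j(vv^tw,\ v^t\dot Tv),\qquad\dot M_0=-qW^{-1}\dot WW^{-1}-\kappa P\dot WP.$$

For $\partial_i$ we have $\dot T=e_iw^t+we_i^t$, so that $\dot Gw=-V_1e_i$ and $\dot M_0\gamma=-V_2e_i$. Hence $\partial_i\gamma=M^{-1}(V_1+V_2-G)e_i$, and (3.2) equals (3.1).

It remains to check integrability. By Lemma 2.1, each moment of $W^{1/2}v$, $v^tu$ and $v^tw$ under $E_j$ is bounded uniformly in $(u,W)$. Thus (3.3) bounds $\|W^{-1/2}\dot\gamma\|$ by a constant multiple of $\|W^{-1/2}\dot u\|+\|W^{-1/2}\dot WW^{-1/2}\|$. It follows that $\gamma\gamma^t=O(\|W\|)$, and that the derivatives in the two formulas are $O(\|W\|\|W^{-1}\|)$. The Wishart density contains the factor $|W|^{(q-1)/2}$ with $q\ge87$. Hence all the terms are integrable and the boundary terms vanish. □

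**Proof of Theorem 3.1.** Fix $(u,W)$. Multiply the vectors $u,\gamma,w$ by $W^{-1/2}$, and multiply the matrices $Q,P,G_j,G,M,V_1,V_2$ by $W^{1/2}$ on both sides. We keep the same symbols. The expression (3.1) and the inequalities of Lemma 2.1 then hold with $I$ in place of $W$. Since $\kappa+d-2=3d$,

$$0<Q\le I,\qquad0<P\le I,\qquad qI\le M\le(q+3d)I.$$

Define

$$\phi_j=E_j[\phi],\qquad\sigma_j=(E_j\|Qu\|^2)^{1/2},\qquad y_j=\|G_ju\|,\qquad\omega=\operatorname{tr}M^{-1}Q.$$

Then $y_j^2\le\sigma_j^2\le\phi_j$, $y_1=\sigma_1$ and $0\le\omega\le\tau$. The quadratic form

$$B_j(x)=2E_j[x^tQM^{-1}Qx]-x^tG_jM^{-1}G_jx$$

satisfies $0\le B_j(x)\le2E_j\|Qx\|^2/q$.

Using $w^tQw-1=-\phi+2\gamma^tQu+\gamma^tQ\gamma$, we can write

$$\widehat\Delta=(q-1)\|\gamma\|^2+2(I_1+I_2+I_3+I_4),$$

where

$$\begin{aligned}
I_1&=\operatorname{tr}M^{-1}V_2+\sum_jE_j[\omega\gamma^tQ\gamma],&I_2&=2\sum_jE_j[\omega\gamma^tQu],\\
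I_3&=\sum_j\{B_j(u+\gamma)-B_j(u)\},&I_4&=\sum_j\{B_j(u)-E_j[\phi\omega]\}.
\end{aligned}$$

We bound the four terms in turn. Since $qI+\kappa P+G=M$ and $\kappa\le3d$,

$$I_1\le\|\gamma\|^2\operatorname{tr}M^{-1}M+q\gamma^tM^{-1}\gamma+\kappa\gamma^tPM^{-1}P\gamma\le(d+1+3\tau)\|\gamma\|^2.$$

Since $Gu=-M\gamma$ and $|2\omega-\tau|\le\tau$,

$$I_2=-\tau\gamma^tM\gamma+\sum_jE_j[(2\omega-\tau)\gamma^tQu]\le-d\|\gamma\|^2+\frac dq\|\gamma\|\sum_j\sigma_j.$$

The Cauchy-Schwarz inequality for $B_j$ gives

$$I_3\le\frac4q\|\gamma\|\sum_j\sigma_j+2\tau\|\gamma\|^2.$$

Lemma 2.1 (3) gives

$$I_4\le\sum_j\Big\{\frac{2\sigma_j^2}q-\frac{y_j^2+(d_j-3)\phi_j+2\sigma_j^2}{q+3d}\Big\}=-\frac\Gamma{q+3d},$$

where $\Gamma=\sum_j\Gamma_j$ and $\Gamma_j=(d_j-3)\phi_j+y_j^2-6\tau\sigma_j^2$. Adding the bounds, we get

$$\widehat\Delta\le(q+1+10\tau)\|\gamma\|^2+\frac{2(d+4)}q\|\gamma\|\sum_j\sigma_j-\frac{2\Gamma}{q+3d}. \tag{3.4}$$

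We next bound the positive terms by $\Gamma$. Note that $6\tau<0.21$, and that $d_j\ge(d+3)/2\ge3.5$ whenever $j\ge2$. Hence

$$\Gamma_1\ge(d_1-3)\phi_1+0.79\,y_1^2,\qquad\Gamma_j\ge(d_j-3.21)\phi_j+y_j^2\quad(j\ge2). \tag{3.5}$$

Put $k_j=\{\Gamma_j/(d_j-9/4)\}^{1/2}$ and $k=\sum_jk_j$. By (3.5), $y_j\le k_j$ for every $j$, so that $\|\gamma\|\le k/q$. Also $\sigma_1\le k_1$, and for $j\ge2$

$$\sigma_j^2\le\frac{d_j-2.25}{d_j-3.21}\,k_j^2\le\frac{1.25}{0.29}\,k_j^2\le(2.1\,k_j)^2.$$

Thus $\sum_j\sigma_j\le\beta k$, where $\beta=1$ for $d=3$ and $\beta=2.1$ for $d\ge4$. In both cases,

$$1+10\tau+2\beta(d+4)\le8.75\,d.$$

Furthermore, the convexity of $1/t$ gives

$$\sum_j\frac1{d_j-9/4}=\sum_{i=d-1}^{2d-4}\frac2{i-1/2}\le2\int_{d-2}^{2d-4}\frac{dt}t=2\log2<1.387,$$

so $k^2\le1.387\,\Gamma$ by the Cauchy-Schwarz inequality. Substitution into (3.4) yields

$$\widehat\Delta\le\frac{k^2}q(1+8.75\tau)-\frac{2\Gamma}{q(1+3\tau)}\le-\frac{c(\tau)\,\Gamma}q.$$

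If $u\ne0$, then $y_1>0$, and so $\Gamma>0$. Finally, (3.5) gives $\Gamma_j\ge0.58(d_j-3)\phi_j$. The stated bound follows from $\phi_j\ge1/(1+F)$ and $\sum_j(d_j-3)=\frac34(d-2)(d-3)$. □

## 4 Admissibility

In this section we assume only $d\ge3$ and $q\ge1$. Since the loss is convex, it is enough to consider nonrandomized competitors.

### 4.1 Degeneration to covariance matrices of rank $n$

Let $U\sim\mathcal N_d(\xi,\Omega)$. Independently, let $C$ be a $d\times d$ matrix with independent $\mathcal N_d(0,\Omega)$ rows, and put $W=C^tC$. For $g=g(U,C)$, define the penalized risk

$$R_q(g,\xi|\Omega)=E\big[(U+g-\xi)^t\Omega^{-1}(U+g-\xi)+q\,g^tW^{-1}g\big]. \tag{4.1}$$

Here $W$ has $d$ degrees of freedom, in contrast with Lemma 2.3.

Let $p=r>n$. In the coordinates (2.4), any estimator $\delta=(\delta_1^t,\delta_2^t)^t$ can be written as

$$\delta_1=X_1+J_{\hat a}\,g_{\hat a}(U,C),\qquad\delta_2=\hat b+\hat A^t\delta_1+\zeta, \tag{4.2}$$

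where $g$ and $\zeta$ are measurable functions of the data. The estimator $\delta^*$ corresponds to $g_a=\gamma$ and $\zeta=0$. Fix a positive continuous probability density $\rho$ on $\mathbb R^{n\times q}\times\mathbb R^q$.

**Proposition 4.1** *Let $p=r>n$, and suppose that $R(\delta,\theta|\Sigma)\le R(\delta^*,\theta|\Sigma)$ for all $(\theta,\Sigma)$. Then $\zeta=0$ almost everywhere, and for all $(\xi,\Omega)$*

$$\int R_q(g_a,\xi|\Omega)\rho(a)\,da\le R_q(\gamma,\xi|\Omega). \tag{4.3}$$

**Proof.** Fix $(\xi,\Omega)$, and put $\xi_a=c_a+J_a\xi$ and $\Omega_a=J_a\Omega J_a$. For $a=(A,b)$ and $\varepsilon>0$, consider the parameter under which $X_1\sim\mathcal N_n(\xi_a,\Omega_a)$, the rows of $Y_1$ are $\mathcal N_n(0,\Omega_a)$, and

$$X_2=b+A^tX_1+\varepsilon z,\qquad Y_2=Y_1A+\varepsilon Z. \tag{4.4}$$

Here $z$ ($q\times1$) and $Z$ ($n\times q$) have independent standard normal entries and are independent of $(X_1,Y_1)$. The corresponding $\Sigma$ is positive definite, and its limit as $\varepsilon\to0$ has rank $n$. The loss is

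$$(\delta_1-\xi_a)^t\Omega_a^{-1}(\delta_1-\xi_a)+\varepsilon^{-2}\|\delta_2-b-A^t\delta_1\|^2.$$

From (4.4),

$$\hat A=A+\varepsilon Y_1^{-1}Z,\qquad\hat b=b+\varepsilon\{z-Z^t(Y_1^t)^{-1}X_1\}. \tag{4.5}$$

Put $f=(Y_1^t)^{-1}(\delta_1-X_1)$, so that $\|f\|^2=g_{\hat a}^tW^{-1}g_{\hat a}$. By (4.2) and (4.5), the loss equals

$$(\delta_1-\xi_a)^t\Omega_a^{-1}(\delta_1-\xi_a)+\|\zeta/\varepsilon+z+Z^tf\|^2. \tag{4.6}$$

Let $\bar R_\varepsilon(\delta)$ be the average of the risk over $a\sim\rho$. We shall use the fact that $E\|z+Z^tf\|^2=q+q\|f\|^2$ for fixed $f$.

For $\delta^*$, we have $\zeta=0$. The vector $f$ is continuous in $(X_1,Y_1,\hat a)$ and is bounded by Lemma 2.1 (4). Since $\delta_1^*=X_1+Y_1^tf$, the loss (4.6) is at most a constant multiple of

$$(X_1-\xi_a)^t\Omega_a^{-1}(X_1-\xi_a)+\operatorname{tr}\Omega_a^{-1}Y_1^tY_1+\|z\|^2+\operatorname{tr}Z^tZ.$$

This bound does not involve $\varepsilon$, and its expectation does not depend on $a$. Dominated convergence gives

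$$\lim_{\varepsilon\to0}\bar R_\varepsilon(\delta^*)=q+R_q(\gamma,\xi|\Omega)<\infty. \tag{4.7}$$

The competitor $\delta$ need not be continuous, so we argue differently. Write $\bar R_\varepsilon(\delta)$ as an integral over $(a,X_1,Y_1,z,Z)$, and replace the variable $a$ by $\hat a$. By (4.5), this is a translation when the other variables are fixed. The estimator is a function of $(X_1,Y_1,\hat a)$, so its arguments no longer involve $\varepsilon$.

As $\varepsilon\to0$, we have $a\to\hat a$. The joint density is positive and continuous in $a$, and hence converges to its value at $a=\hat a$. The loss (4.6) tends to infinity wherever $\zeta\ne0$. Since $\bar R_\varepsilon(\delta)\le\bar R_\varepsilon(\delta^*)$, Fatou's lemma and (4.7) show that $\zeta=0$ almost everywhere. Fatou's lemma then gives

$$\liminf_{\varepsilon\to0}\bar R_\varepsilon(\delta)\ge q+\int R_q(g_a,\xi|\Omega)\rho(a)\,da.$$

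Comparison with (4.7) proves (4.3). □

### 4.2 A hierarchical prior

We construct priors from their marginal densities.

**Lemma 4.1** *Let $\mu$ be a nonzero measure on pairs of $d\times d$ matrices $K_1\ge0$, $K_2>0$, such that*

$$m(u,W)=\int\exp\{-u^tK_1u/2-\operatorname{tr}(K_1+K_2)W/2\}\,d\mu$$

*is finite for all $u$ and $W>0$. Let $\bar K_1$ and $\bar K_2$ be the means of $K_1$ and $K_2$ under the normalized integrand. Suppose that we observe $U\sim\mathcal N_d(\xi,\Omega)$ and an independent $\nu\times d$ matrix $C$ with independent $\mathcal N_d(0,\Omega)$ rows, where $\nu\ge d$. Then there is a prior on $(\xi,\Omega)$ with marginal Lebesgue density $m(u,C^tC)$, under which the posterior expectation of $(u+g-\xi)^t\Omega^{-1}(u+g-\xi)$ is*

$$g^t(\bar K_1+\bar K_2)g+2g^t\bar K_1u+(\text{a finite term free of }g).$$

**Proof.** Given $(K_1,K_2)$, set $\Omega^{-1}=K=K_1+K_2$. Give $\xi$ the possibly improper density proportional to $\exp(-\xi^t\Psi\xi/2)$, where $\Psi=K_1+K_1K_2^{-1}K_1$. Then $K+\Psi=KK_2^{-1}K$ and

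$$(u-\xi)^tK(u-\xi)+\xi^t\Psi\xi=(\xi-\hat\xi)^t(K+\Psi)(\xi-\hat\xi)+u^tK_1u,\qquad\hat\xi=K^{-1}K_2u.$$

Choose the constant of proportionality, as a function of $(K_1,K_2)$, to cancel the constants from the likelihood and from the integral over $\xi$. Mixing over $\mu$ gives the marginal $m$.

Given $(K_1,K_2)$ and the data, $K(u-\xi)$ has mean $K(u-\hat\xi)=K_1u$, and $(u-\xi)^tK(u-\xi)$ has mean at most $u^tK_1u+d$. The means $\bar K_1$ and $\bar K_2$ are finite because $m$ is finite on the open set $W>0$. This proves the lemma. □

Take $K_1=\sum_jv_jv_j^t$ with the measure $\prod_j\|v_j\|^{-\alpha_j}dv_j$, and independently take $K_2\sim\mathcal W_d(\kappa,I)$. The resulting marginal is

$$m_0(u,W)=|I+W|^{-\kappa/2}\prod_jh_j(W+uu^t),$$

and $\bar K_1=G$, $\bar K_2=\kappa(I+W)^{-1}$. Let $\pi_0$ be the corresponding prior for $\nu=d$. Up to a term free of $g$, the posterior expectation of the penalized loss in (4.1) is $g^tMg+2g^tGu$. Thus $\gamma$ is the generalized Bayes rule of the penalized problem.

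The grading of the exponents $\alpha_j$ is needed for the next lemma. If they were all zero, the integral below would diverge for $d\ge4$. From here on, $c_0$ denotes a constant which depends only on $(d,q)$ and may change from line to line.

**Lemma 4.2** *For $u\ne0$, with $W=C^tC$,*

$$\int_{\mathbb R^{d\times d}}(1+\operatorname{tr}W)\,m_0(u,W)\,dC\le c_0\|u\|^{-(d-2)}.$$

**Proof.** By orthogonal invariance, take $u=\|u\|e_1$. Let $C_1$ be the first column of $C$, and let $C_2$ consist of the other columns. Denote the eigenvalues of $W_2=C_2^tC_2$ by $\lambda_1<\dots<\lambda_{d-1}$. Taking a Schur complement shows that $|T+sI|\ge\|u\|^2|W_2+sI|$. Hence

$$h_1(T)\le\frac{c_0}{\|u\|}\prod_l\lambda_l^{-1/2},\qquad h_j(T)\le\frac{c_0}{\|u\|}\int_0^\infty s^{\alpha_j/2-1}\prod_l(\lambda_l+s)^{-1/2}ds\quad(j\ge2).$$

The integral over $s\ge1$ is bounded, since $\alpha_j<d-1$. For $s\le1$, use $\lambda_l+s\ge\lambda_l^{x_{jl}}s^{1-x_{jl}}$, where

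$$x_{jl}=\min\{1,\max(0,\ l-\alpha_j+1/8)\}.$$

For $j\ge2$ we have $\sum_l(1-x_{jl})=\alpha_j-1/8$, so the remaining power of $s$ is $s^{-15/16}$, which is integrable on $(0,1]$. For $j=1$ we have $x_{1l}=1$. Thus, for every $j$,

$$h_j(T)\le c_0\|u\|^{-1}\prod_l\min(1,\lambda_l)^{-x_{jl}/2}.$$

Now $x_{jl}$ equals $1$ for $j\le2l-1$, $5/8$ for $j=2l$, $1/8$ for $j=2l+1$, and $0$ for larger $j$. Therefore $\sum_jx_{jl}\le2l-1/4$, and

$$\prod_jh_j(T)\le c_0\|u\|^{-(d-2)}\prod_l\min(1,\lambda_l)^{-l+1/8}. \tag{4.8}$$

Next, $(1+\operatorname{tr}W)|I+W|^{-\kappa/2}\le|I+W|^{-d}$, and

$$|I+W|=|I+W_2|\{1+C_1^t(I+C_2C_2^t)^{-1}C_1\}.$$

It follows that $\int|I+W|^{-d}dC_1=c_0|I+W_2|^{-d+1/2}$.

Since $C_2$ is $d\times(d-1)$, the measure $dC_2$ induces a multiple of $\prod_{k<l}(\lambda_l-\lambda_k)\,d\lambda$ on the eigenvalues. This density is at most $\prod_l\lambda_l^{l-1}$. By (4.8), the integral in the lemma is at most

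$$c_0\|u\|^{-(d-2)}\prod_{l=1}^{d-1}\int_0^\infty\lambda^{l-1}\min(1,\lambda)^{-l+1/8}(1+\lambda)^{-d+1/2}\,d\lambda.$$

Each integrand is $O(\lambda^{-7/8})$ at zero and $O(\lambda^{-3/2})$ at infinity. □

Put $t=\operatorname{tr}T=\|u\|^2+\operatorname{tr}W$. If $\chi\ge0$ is nonincreasing, then $\chi(t)\le\chi(\|u\|^2)$. Lemma 4.2 and polar coordinates in $u$ therefore give

$$\iint\chi(t)(1+\operatorname{tr}W)\,m_0(u,W)\,du\,dC\le c_0\int_0^\infty\chi(y)\,dy. \tag{4.9}$$

### 4.3 Approximation by proper priors

We apply Blyth's method in the quadratic form used by Brown and Hwang (1982). For $i\ge2$, let $\eta_i=i^{-i}$ and

$$\psi_i(t)=(1+t)^{-1/i}e^{-\eta_it},\qquad\ell_i(t)=-2\frac{\psi_i'(t)}{\psi_i(t)}=\frac2{i(1+t)}+2\eta_i.$$

Modify $K_1$ by adding the independent term $2(\eta_i+\Lambda)I$, where $\Lambda$ has the gamma distribution with shape $1/i$ and unit scale. The marginal becomes $m_i=\psi_i(t)m_0$, and $\bar K_1$ becomes $G+\ell_iI$. Let $\pi_i$ be the prior given by Lemma 4.1 for $\nu=d$. Its total mass is $\iint m_i\,du\,dC$, which is finite by (4.9).

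The Bayes rule of the penalized problem under $\pi_i$ is

$$\gamma^{(i)}=-M_i^{-1}(G+\ell_iI)u,\qquad M_i=M+\ell_iI.$$

Its Bayes risk is finite, because the rule $g=0$ has constant risk $d$. The Bayes risk of any $g$ exceeds that of $\gamma^{(i)}$ by

$$\mathcal D_i(g)=\iint(g-\gamma^{(i)})^tM_i(g-\gamma^{(i)})\,m_i\,du\,dC.$$

**Lemma 4.3** *$\mathcal D_i(\gamma)\to0$ as $i\to\infty$.*

**Proof.** We have $\gamma-\gamma^{(i)}=\ell_iM_i^{-1}(u+\gamma)$ and $M_i^{-1}\le W/q$. Lemma 2.1 (4) gives $\|u+\gamma\|^2\le c_0t$. Hence

$$\mathcal D_i(\gamma)\le c_0\iint t\,\ell_i(t)^2\psi_i(t)\,(\operatorname{tr}W)\,m_0\,du\,dC.$$

Since $ye^{-y/2}\le1$ for $y\ge0$,

$$t\,\ell_i(t)^2\psi_i(t)\le8i^{-2}(1+t)^{-1-1/i}+8\eta_i\,t^{-1/i}e^{-\eta_it/2}.$$

The right side is decreasing in $t$. Its integral over $(0,\infty)$ is at most $8/i+c_0\eta_i^{1/i}=(8+c_0)/i$. The lemma follows from (4.9). □

**Proof of Theorem 2.1 (1).** By Lemma 2.2, take $p=r$. Suppose that the risk of $\delta$ nowhere exceeds that of $\delta^*$.

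First let $r>n$. Integrate (4.3) with respect to $\pi_i$ and subtract the Bayes risk of $\gamma^{(i)}$. This gives

$$\int\mathcal D_i(g_a)\rho(a)\,da\le\mathcal D_i(\gamma).$$

As $i\to\infty$, we have $m_i\to m_0$, $M_i\to M$ and $\gamma^{(i)}\to\gamma$ pointwise. Fatou's lemma and Lemma 4.3 yield

$$\iiint(g_a-\gamma)^tM(g_a-\gamma)\,m_0\,\rho(a)\,du\,dC\,da=0.$$

Thus $g_a=\gamma$ almost everywhere. Proposition 4.1 also gives $\zeta=0$ almost everywhere. Hence $\delta=\delta^*$ almost everywhere, and the two risks coincide.

Next let $r<n$. Use Lemma 4.1 with $\nu=N$ and the data $(X,Y)$. Keep the modified $K_1$, and add $A^tA$ to $K_2$, where $A\in\mathbb R^{q\times d}$ carries Lebesgue measure. This multiplies $m_i$ by a constant times $|W|^{-q/2}$ and adds $qW^{-1}$ to $\bar K_2$. The Bayes estimator for the loss (1.2) is therefore $X+\gamma^{(i)}$, and the posterior mean of $\Sigma^{-1}$ is $M_i$.

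The measure $|W|^{-q/2}dY$ on $\mathbb R^{N\times d}$ and the measure $dC$ on $\mathbb R^{d\times d}$ both induce multiples of $|W|^{-1/2}dW$. Consequently the prior is finite, and the excess Bayes risk of $\delta^*$ is a fixed multiple of $\mathcal D_i(\gamma)$. The excess Bayes risk of $\delta$ is no larger, so it also tends to zero. Fatou's lemma again gives $\delta=\delta^*$ almost everywhere. □

## 5 Extensions and Remarks

The estimator $\delta^*$ uses orthonormal coordinates on $X+\operatorname{range}(S)$. If the first $n$ coordinates of $\mathbb R^p$ are used instead, the resulting estimator is generalized Bayes in the original problem. For $p=r>n$, define

$$\delta^{GB}=X+Y^t(Y_1^t)^{-1}\gamma(X_1,Y_1^tY_1).$$

**Proposition 5.1** *Let $p=r>n\ge3$. Then $\delta^{GB}$ is generalized Bayes and admissible relative to the loss (1.2). If $p\ge30n$, it is also minimax and dominates $X$.*

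**Proof.** Replace $(J_a,c_a)$ by $(I,0)$ in (2.4), so that $U=X_1$ and $C=Y_1$. Given $\hat a$, this is an affine change of coordinates. Lemma 2.3 therefore remains valid with $H=(I,\hat A)^t$, and so does Theorem 3.1. Section 4 uses only the continuity of $(J_a,c_a)$ and the positive definiteness of $J_a$. This proves the assertions on minimaxity and admissibility.

For the Bayes property, take the model (4.4) with $\varepsilon=1$ and $(\xi_a,\Omega_a)=(\xi,\Omega)$. Put the prior $\pi_0$ on $(\xi,\Omega)$ and Lebesgue measure on $(A,b)$. The translation (4.5) shows that, given the data, $(z,Z)$ is standard normal and independent of $(\xi,\Omega)$. By (4.6) and Lemma 4.1, the posterior expected loss is $g^tMg+2g^tGX_1+\|\zeta\|^2$, plus a finite term free of the estimate. It is minimized at $g=\gamma$ and $\zeta=0$, which gives $\delta^{GB}$. □

When $p>r>n$ and the range of $\Sigma$ is held fixed, as in the Bayesian analysis of Tsukuma and Kubokawa (2014, Section 4.2), Proposition 5.1 applies in coordinates on that range.

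We next comment on the size of the improvement. Let $n\ge3$ and $r\ge30n$. Let $\theta=0$, and let $\Sigma$ be a multiple of an orthogonal projection. Then $\xi=0$ in Lemma 2.3, so $X^tS^+X$ is distributed as a ratio $\chi^2_n/\chi^2_{q+1}$ of independent variables. Hence $E[1/(1+X^tS^+X)]=(q+1)/(r+1)$, and Theorem 3.1 gives

$$R(\delta^*,0|\Sigma)\le r-\frac25\,c(\tau)\,\frac{(n-2)(n-3)}{r+1}.$$

For a fixed ratio $r/n\ge30$, this guaranteed improvement grows linearly in $n$. We do not claim that $\delta^*$ dominates the James-Stein type estimator of Chételat and Wells (2012). At the same parameter, that estimator improves on $X$ by $(n-2)(q+1)/(q+3)$, which is more than our bound guarantees.

Finally, the constant 30 has not been optimized. The proof of Theorem 3.1 treats $M$ as a perturbation of $qW^{-1}$, and this is not available when $r$ and $n$ are close. For $d<N<30d$ we have proved that $\delta^*$ is admissible, but we have not determined whether it is minimax. The case $r=n$ is not treated here.
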